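# Robustifying Bayes Estimators of a Normal Mean at a Cost Proportional to the Metric Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Consider $n$ i.i.d. $d$-dimensional random vectors whose law is unknown, except that the covariance matrix is at most the identity and the mean lies in a set $\Theta$. Let $K\ge1$ bound the metric dimension of $\Theta$ at scales above $\sqrt{K/n}$. We prove that, under quadratic loss, every estimator based on $n-CK>0$ normal observations, in particular every Bayes estimator, has a robust counterpart whose risk exceeds its own by at most $e^{-K}$, at every parameter value and under every such law. The constant $C$ is absolute and $d$ is arbitrary. The order $K$ cannot be improved in general when $n^{2/3}\ll K\le n/2$. For bounded $\Theta$, an analogous comparison holds in Huber's symmetric gross-error model, each observation being worth Huber's minimal Fisher information. In the finite-variance model we also obtain sub-Gaussian deviation bounds that allow $k$ adversarial outliers. They lose an arbitrarily small fixed proportion in risk and sample size and an additive term of order $(1+k)/n$, provided that $(K+k)/n$ is small enough. The general estimators are shown to exist; no efficient algorithm is claimed.*

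**Keywords:** Bayes estimators, robustification, heavy tails, gross errors, deficiency, least favourable distribution.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a law $P$ from a class $\mathcal P$, and let $\theta=\theta(P)\in\Theta\subset R^d$ be estimated under quadratic loss. Our benchmark is the normal model. For $Z\sim N(0,I_d)$, a measurable $g:R^d\to R^d$ and a prior $\pi$ on $\Theta$, put

$$R_s(g,\theta)=E\|g(\theta+Z/\sqrt s)-\theta\|^2,\qquad r_s(\pi)=\inf_g\int R_s(g,\theta)\,d\pi(\theta).\tag{1}$$

These are the risk and the Bayes risk with $s$ observations from $N(\theta,I_d)$; the number $s>0$ need not be an integer.

Kamil [10] starts from a practical question: can prior information still be used when the data have heavy tails or contain gross errors? He replaces the likelihood by $\exp\{-\sum\rho(X_i,\theta)\}$ and compares the resulting posterior mean and mode; see also Marusic et al. (2025). In his asymptotics the prior and the dimension are fixed, so the prior has no first-order effect. The question is harder when the prior matters as much as the data, as it does for shrinkage, sparsity or smoothness. One then wants to know how much of the gain from the prior is lost to robustness.

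We measure this loss by a number of observations, the deficiency of Hodges & Lehmann (1970). Suppose that $\theta(P)$ is the mean and that only $\mathrm{Cov}(P)\preceq I_d$ is known. We show that for every $g$ there is an estimator $T_n$ with

$$E_P\|T_n-\theta\|^2\le R_{n-CK}(g,\theta)+e^{-K}\quad\text{for all }P\in\mathcal P.\tag{2}$$

Here $K<n/C$ bounds the metric dimension of $\Theta$, in the sense of condition (a) below. Thus, up to this loss, the normal law is least favourable for every prior on $\Theta$. The error law may depend on $\theta$, and its coordinates may be dependent. No regularity of $g$ or of the prior is assumed.

The closest earlier results are of three kinds.

- Normal *rates*, up to constant factors, are known under heavy tails and outliers for unconstrained means (Lugosi & Mendelson, 2021) and for uniform mean estimation (Bartl & Mendelson, 2025). Minimax rates under star-shaped constraints were found by Prasadan & Neykov (2024) for sub-Gaussian errors and by Peng et al. (2026) for finite variance.
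- Normal *constants* are known for unconstrained means in dimension one (Catoni, 2012) and in very high dimension (Lee & Valiant, 2022).
- Robust estimators with nearly Bayes-optimal risk, computable in polynomial time, are known for normal priors and corrupted normal data (Chen et al., 2026).

Inequality (2) concerns the whole risk function of an arbitrary estimator, with constant one. It therefore carries over Bayes risks, exact minimax constants and adaptation properties together.

The proofs take two main steps.

1. Once a posterior is concentrated, one observation from $P$ reduces its variance almost as much as a normal observation would. We exchange the observations one at a time and then apply the minimax theorem.
2. For gross errors, we use a version of this comparison for mutual information. That version remains stable when the joint law of the sample is perturbed in relative entropy.

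Lindeberg's exchange method was used for universality in Bayesian inference by Korada & Montanari (2011). Our one-sided comparisons are modelled on the "less noisy" order of Körner & Marton (1977) and its tensorization (Polyanskiy & Wu, 2017).

## 2. The Results

We use three groups of conditions.

**(a)** $K\ge1$, and for every $r\ge\sqrt{K/n}$ the intersection of $\Theta$ with any closed ball of radius $2r$ can be covered by at most $e^K$ closed balls of radius $r$.

**(b)** The sample space is standard Borel. There are constants $J>0$, $A\ge1$ and, for each $m\in\mathrm{conv}\,\Theta$ and each unit vector $v$, a real function $\psi_{m,v}$ of one observation with the following properties. For $P\in\mathcal P$ write
$$t=\langle v,\theta(P)-m\rangle,\qquad w=1+A\min(1,\|\theta(P)-m\|^2).$$

(b1) $t\,E_P\psi_{m,v}\ge t^2/w$ and $|E_P\psi_{m,v}|\le A\|\theta(P)-m\|$.

(b2) $\mathrm{Var}_P\,\psi_{m,v}\le w/J$.

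(b3) The laws in $\mathcal P$ are mutually absolutely continuous.

**(c)** The functions in (b) satisfy $E_P\psi_{m,v}=t$.

Condition (a) is the dimensionality restriction of Le Cam (1973), and it remains true when $K$ is increased. One may take $K=d\ln5$ for any $\Theta\subset R^d$, and $K=q\ln(5ed/q)$ for the vectors with at most $q$ nonzero coordinates. The group (b) says that each one-dimensional projection of $\theta$ has an estimating function of efficacy at least $J$. Condition (c) is needed only for Theorem 2. We have three models in mind.

- **The finite-variance model.** $\mathcal P$ consists of all laws with mean in $\Theta$ and covariance at most $I_d$. Conditions (b1), (b2) and (c) hold with $\psi_{m,v}(x)=\langle v,x-m\rangle$ and $A=J=1$.

- **The gross-error model.** $\Theta$ is bounded, $0<\varepsilon<1$ is fixed, and $P=(1-\varepsilon)N(\theta,I_d)+\varepsilon Q$, where $Q$ is any law symmetric about $\theta$. With $\varphi,\Phi$ the standard normal density and distribution function, define $\gamma$ and $J$ by
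$$2\varphi(\gamma)/\gamma-2\Phi(-\gamma)=\varepsilon/(1-\varepsilon),\qquad J=(1-\varepsilon)(2\Phi(\gamma)-1).$$
This $J$ is the minimal Fisher information of Huber (1964). Take $\psi_{m,v}(x)=h(\langle v,x-m\rangle)/J$, where $h$ clips at $\pm\gamma$. By symmetry, $E_Qh(\langle v,X-m\rangle)$ lies between $0$ and $t$. Moreover, $(1-\varepsilon)Eh(Z_1+t)/t$ is positive, and both it and $(1-\varepsilon)Eh^2(Z_1+t)+\varepsilon\gamma^2$ equal $J+O(t^2)$. Hence (b1) and (b2) hold, with $A$ depending on $\varepsilon$ and on a bound for $\mathrm{diam}\,\Theta$.

- **Regression.** $\Theta$ is bounded and $X=(\xi,y)$, with $y=\langle\xi,\theta\rangle+e$. Assume $E[e|\xi]=0$, $E[e^2|\xi]\le1$, $E\xi\xi^T=I_d$, and $E\langle\xi,v\rangle^4\le\kappa$ for unit $v$. The function $\psi_{m,v}=\langle v,\xi\rangle(y-\langle\xi,m\rangle)$ has mean $t$ and second moment at most $1+\kappa\|\theta-m\|^2$. Hence (b1), (b2) and (c) hold with $J=1$ and $A$ depending on $\kappa$ and $\mathrm{diam}\,\Theta$.

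In the first two models, (b3) may be omitted from Theorems 1 and 2. Throughout, $C,c,C_0,C_1,\dots$ are positive constants depending only on $A$ and $J$, and $C,c$ may change from line to line.

**Theorem 1.**
*Suppose (a) and (b) hold. There is a constant $C$ such that for every $0<s\le J(n-CK)$ and every $g$ there is an estimator $T_n$ with*
$$E_P\|T_n-\theta(P)\|^2\le R_s(g,\theta(P))+e^{-K}\quad\text{for all }P\in\mathcal P.$$

**Theorem 2.**
*Suppose (a), (b) and (c) hold. There are constants $C,c$ with the following property. Let $0<\eta\le1/2$, let $k\ge0$ be an integer with $K+k\le c\eta^4n$, and let $0<s\le J(1-\eta)n$. Then for every $g$ there is an estimator $T_n$ such that, for all $P\in\mathcal P$ and all $0\le z\le c\eta^2n$, with probability at least $1-e^{-z}$,*
$$\|T_n(x)-\theta(P)\|^2\le(1+\eta)R_s(g,\theta(P))+\frac{C}{\eta^5}\cdot\frac{1+k+z}{n}$$
*simultaneously for all samples $x$ that differ from $(X_1,\dots,X_n)$ in at most $k$ places.*

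The additive term involves neither $d$ nor $K$. In the finite-variance model its order $(1+k+z)/n$ is already needed for $\Theta=R$ (see Lugosi & Mendelson, 2021). We do not claim that the powers of $\eta$ are optimal.

The next theorem shows that the loss of order $K$ in Theorem 1 is real, even if the error laws are known.

**Theorem 3.**
*Let $n\to\infty$ and let $K=K_n\le n/2$ satisfy $K/n^{2/3}\to\infty$. There are sets $\Theta$ of at most $e^K$ points, in dimensions depending on $n$, and laws $P_\theta$ with mean $\theta$ and identity covariance, with two properties. Under the uniform prior, the Bayes risk from $n$ observations of $P_\theta$ is at least $(1-o(1))K/n$. On the other hand, some $g$ satisfies*
$$\max_{\theta\in\Theta}R_{n-K/9}(g,\theta)=o(K/n).$$

Consequently $K=o(n)$ is the exact condition on $K$ under which heavy tails cost only $o(n)$ observations for all parameter sets satisfying (a) and all priors.

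**Corollary 1.**
*In the finite-variance model, suppose that (a) holds and $n>CK$. For every prior $\pi$ on $\Theta$,*
$$r_n(\pi)\le\inf_{T_n}\int\sup_{P:\,\theta(P)=\theta}E_P\|T_n-\theta\|^2\,d\pi(\theta)\le r_{n-CK}(\pi)+e^{-K},$$
*the integral being an outer integral. If $\Theta$ is star-shaped, the normal minimax risk $M_n$ and the minimax risk $M_n^*$ over $\mathcal P$ satisfy*
$$M_n\le M_n^*\le\frac{n}{n-CK}M_n+e^{-K}.$$

For example, an arbitrary prior on $R^d$ costs at most $C(d+\ln n)$ observations, with remainder $n^{-2}$. For $q$-sparse means with $q\to\infty$ and $q/d\to0$, the normal minimax risk is $(2+o(1))q\ln(d/q)/n$ (Donoho et al., 1992). Taking $K=q\ln(5ed/q)+\ln n$ gives the same constant $2$ under a covariance bound alone, whenever $q\ln(d/q)=o(n)$.

Theorems 1 and 2 rest on a minimax argument. In a local Poisson version of the problem the robustification can be written down.

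**Proposition 1.**
*In the finite-variance model, let $\|\theta\|\le D$ on $\Theta$, and let the sample size $N$ be Poisson with mean $n$, independent of the observations. Put $s=n/(1+D^2)$. For bounded $g$ let $G(\theta)=Eg(\theta+Z/\sqrt s)$ and*
$$T=\sum_{S\subset\{1,\dots,N\}}n^{-|S|}\,\nabla^{|S|}G(0)[X_i:i\in S].$$
*Then $E_PT=G(\theta)$ and $E_P\|T-\theta\|^2\le R_s(g,\theta)$ for all $P\in\mathcal P$.*

## 3. Proof of Theorems

When a prior has been fixed, $\mathcal E(W)=E\|\theta-E[\theta|W]\|^2$ denotes the Bayes risk based on $W$. Laws with $R_s(g,\theta(P))=\infty$ impose no constraint and are discarded. Theorem 1 needs three lemmas. The first is a standard form of the minimax theorem.

**Lemma 1**
*Let $\{Q_\omega\}$ be a family of laws dominated by one of its members $Q_{\omega_0}$, and let $\theta_\omega\in R^d$, $b_\omega\in[0,\infty)$. Suppose that for every finitely supported prior on $\omega$ the Bayes risk is at most $Eb_\omega$. Then some estimator $T$ satisfies $E_{Q_\omega}\|T-\theta_\omega\|^2\le b_\omega$ for all $\omega$.*

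*Proof.* Fix $\gamma>0$ and a finite set of indices containing $\omega_0$. The vectors that dominate the risk vector of some estimator form a convex set. If this set missed the orthant $\{x:x_\omega<b_\omega+\gamma\}$, a separating hyperplane would give a prior with Bayes risk at least $Eb_\omega+\gamma$. Hence the sets
$$\{T\in L^2(Q_{\omega_0}):E_{Q_\omega}\|T-\theta_\omega\|^2\le b_\omega+\gamma\},$$
indexed by $(\omega,\gamma)$, have the finite intersection property. They are convex and, by Fatou's lemma, closed, so they are weakly closed. Those with $\omega=\omega_0$ are weakly compact. Their intersection is therefore nonempty. ∎

**Lemma 2**
*Assume (b), and put $C_0=2J+3A+JA^2$. Let $P$ have a finitely supported prior whose values $\theta(P)$ form a set of diameter at most $D$. Let $u=J(1-C_0D^2)>0$, $X\sim P$ and $Y\sim N(\theta,I_d/u)$. Then $\mathcal E(X)\le\mathcal E(Y)$.*

*Proof.* Let $m$ and $\Gamma$ be the prior mean and covariance of $\theta$, so that $\|\theta-m\|\le D$. Put $\bar w=1+AD^2$. Let $v$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda$, and let $t=\langle v,\theta-m\rangle$. By (b1), (b2) and the Cauchy–Schwarz inequality,
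$$\lambda/\bar w\le E[t\,\psi_{m,v}(X)]\le\big(E\,(E[t|X])^2\big)^{1/2}(\bar w/J+A^2D^2)^{1/2}.$$
Squaring and summing over an eigenbasis gives
$$\mathrm{tr}\,\Gamma-\mathcal E(X)\ge Je^{-(3A+JA^2)D^2}\,\mathrm{tr}(\Gamma^2).\tag{3}$$

For $Y$, translate so that $m=0$. Let $E_0$ denote expectation under $N(0,I_d/u)$ and $E_\pi$ the prior average. The likelihood ratio is $L_\theta(y)=\exp(u\langle\theta,y\rangle-u\|\theta\|^2/2)$, and $E_\pi L_\theta\ge e^{-uD^2/2}$ by Jensen's inequality. Put $\zeta=\langle\theta,\theta'\rangle$, where $\theta'$ is an independent copy of $\theta$. Then
$$\mathrm{tr}\,\Gamma-\mathcal E(Y)=E_0\frac{\|E_\pi\theta L_\theta\|^2}{E_\pi L_\theta}\le e^{uD^2/2}E[\zeta e^{u\zeta}].$$
Now $E\zeta=0$, $E\zeta^2=\mathrm{tr}(\Gamma^2)$ and $\zeta(e^{u\zeta}-1)\le u\zeta^2e^{uD^2}$. The right-hand side is therefore at most $ue^{3uD^2/2}\mathrm{tr}(\Gamma^2)$. Since $u\le Je^{-C_0D^2}$, comparison with (3) proves the lemma. ∎

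The preliminary estimator below is a tournament in the manner of Le Cam (1973) and Birgé (2006), with median-of-means tests.

**Lemma 3**
*Assume (a), (b1) and (b2). Let $\nu\le n$ and $K\le L\le\nu/10$. There is an estimator $\tilde\theta$, based on $\nu$ observations and taking countably many values, such that for all $P\in\mathcal P$ and $x\ge1$,*
$$P\big(\|\tilde\theta-\theta\|>C_1x\sqrt{L/\nu}\big)\le x^{-4L}.$$

*Proof.* Choose an odd $B\in[8L,10L]$ and form $B$ blocks of size $\lfloor\nu/B\rfloor$. Put $\rho=C_2\sqrt{B/\nu}$, with $C_2\ge1$ large. Let $\mathcal N$ be a maximal subset of $\Theta$ with mutual distances greater than $2\rho$.

For each pair $\{a,b\}\subset\mathcal N$ fix an order, and put $m=(a+b)/2$, $v=(b-a)/\|b-a\|$. Say that $b$ beats $a$ if the median of the block means of $\psi_{m,v}$ is positive, and that $a$ beats $b$ otherwise. Let $\Delta(a)$ be the supremum of the distances from $a$ to the points that beat it, or zero if there are none. Then $\|a-b\|\le\max(\Delta(a),\Delta(b))$. Since $\mathcal N$ is locally finite, it follows that $\Delta$ has a minimizer $\tilde\theta$.

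Take $a^*\in\mathcal N$ within $2\rho$ of $\theta$, so that $\|\tilde\theta-\theta\|\le\Delta(a^*)+2\rho$. Suppose $\|b-a^*\|\ge8\rho$. By (b1), the expectation of $\psi_{m,v}$ for this pair favours $a^*$ and has absolute value at least $\|b-a^*\|/(4+4A)$. By (b2) and Chebyshev's inequality, each block fails to favour $a^*$ with probability at most $p=\rho^2/(4\|b-a^*\|^2)$, if $C_2$ is large. Thus $b$ beats $a^*$ with probability at most $2^Bp^{B/2}=(\rho/\|b-a^*\|)^B$.

By (a), for $j\ge3$ at most $e^{K(j+1)}\le2^{jB/4}$ points of $\mathcal N$ lie within $2^{j+1}\rho$ of $a^*$. Hence, for $i\ge3$,
$$P(\Delta(a^*)>2^i\rho)\le\sum_{j\ge i}2^{-3jB/4}\le2^{-iB/2}\le2^{-4iL}.$$
Choose $i$ with $8x\le2^i<16x$. ∎

**Proof of Theorem 1:** There is nothing to prove unless $CK<n$, so we may assume that $K/n$ is small. The laws $N(\theta,I_d/u)$ with $u\ge J/2$ satisfy (b) with constants $J/2$ and $1$. We take $C_1$ large enough for Lemma 3 to cover them too.

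Apply Lemma 3 with $\nu=\lfloor n/2\rfloor$ and $L=K$, and put $\delta=C_1x_0\sqrt{K/\nu}$. Integrating the tail bound shows that, for a sufficiently large constant $x_0$,
$$E\big[\|\tilde\theta-\theta\|^2;\ \|\tilde\theta-\theta\|>\delta\big]\le2C_1^2\frac K\nu x_0^{-2K}\le\frac{e^{-K}}{8n}.\tag{4}$$
Put $u=J(1-4C_0\delta^2)$. For large $C$ we have $u\ge J/2$ and $nu\ge s$.

Fix a finitely supported prior on $P$. Given $P$, let $Y_1,\dots,Y_n$ be independent $N(\theta,I_d/u)$ vectors, independent of the $X_i$. Fix $i$ and put
$$W=(X_1,\dots,X_{i-1},Y_{i+1},\dots,Y_n).$$
This vector contains $\nu$ observations of one kind, so it yields an estimator $\tilde\theta(W)$ satisfying (4). Let $G$ be the event $\|\tilde\theta-\theta\|\le\delta$.

Condition on $W$ and on $G$. This gives a new finitely supported prior, whose parameter values lie within $\delta$ of $\tilde\theta$. Since $G$ is determined by $(P,W)$, the laws of $X_i$ and $Y_i$ given $P$ are unchanged. Let $T'(W,X_i)$ be the posterior mean for this new prior, and put $T'=\tilde\theta$ where it is undefined. Lemma 2 with $D=2\delta$ gives
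$$E[\|T'-\theta\|^2;G]\le E\big[\|E[\theta|W,Y_i]-\theta\|^2;G\big]\le\mathcal E(W,Y_i).$$
We always have $\|T'-\tilde\theta\|\le\delta$, so $\|T'-\theta\|\le2\|\tilde\theta-\theta\|$ outside $G$. By (4),
$$\mathcal E(W,X_i)\le\mathcal E(W,Y_i)+\frac{e^{-K}}{2n}.$$
These inequalities telescope over $i$, giving
$$\mathcal E(X_1,\dots,X_n)\le\mathcal E(Y_1,\dots,Y_n)+\tfrac12e^{-K}\le ER_s(g,\theta)+\tfrac12e^{-K}.$$
Lemma 1 proves the theorem, with remainder $e^{-K}/2$.

It remains to remove (b3) in the two location models. Put $\lambda^2=1-1/n$ and $X_i'=\lambda X_i+\sqrt{1-\lambda^2}\,Z_i$, with independent standard normal $Z_i$. The $X'_i$ have positive densities and follow the same model with parameter $\lambda\theta$, and $\lambda\Theta$ satisfies (a). For $g'=\lambda g(\cdot/\lambda)$,
$$R_{s/\lambda^2}(g',\lambda\theta)=\lambda^2R_s(g,\theta),\qquad s/\lambda^2\le s+J.$$
After increasing $C$ by one, we obtain an estimator $T'$ for $g'$ from the modified data. By Jensen's inequality and $\lambda^{-2}\le2$, the estimator $E[T'/\lambda\,|\,X_1,\dots,X_n]$ has the required risk. ∎

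Theorem 2 needs two more lemmas. We write $pf=\int f\,dp$ and use the elementary inequality
$$\mathrm{KL}(p\|q)\ge pf-q(e^f-1)\qquad(f\text{ bounded}).\tag{5}$$
The test function in the next proof is a variant of the influence function of Catoni (2012).

**Lemma 4**
*Assume (b), (c) and $\mathrm{diam}\,\Theta\le\sqrt\eta\le1/2$. Let $p,q$ be finite mixtures of laws in $\mathcal P$, and let $m_p,m_q$ be the corresponding averages of $\theta(P)$. For all laws $\tilde p,\tilde q$,*
$$\mathrm{KL}(\tilde p\|\tilde q)\ge\frac J2(1-C_3\eta)\|m_p-m_q\|^2-\frac{\mathrm{KL}(\tilde p\|p)+\mathrm{KL}(\tilde q\|q)}{\eta}.$$

*Proof.* Write $m_p-m_q=\Delta v$, with $\Delta\ge0$ and $\|v\|=1$. Put $x=J\Delta\psi_{m_q,v}$. By (c) and (b2),
$$qx=0,\qquad px=J\Delta^2,\qquad px^2,\ qx^2\le(1+C\eta)J\Delta^2.$$
Let $f=\min\{\ln(1+x+x^2/3),\,3/2\}$. The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. Also $x-x^2/6\le3/2$. Hence $f\ge x-x^2/6$ and $e^f-1\le x+x^2/3$, which gives
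$$pf-q(e^f-1)\ge\tfrac12J(1-C\eta)\Delta^2.\tag{6}$$

Both $f$ and $e^f-1$ are bounded in absolute value by $\min(4,C|x|)$. For any $|h|\le4$, apply (5) to $\pm\eta h$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
$$|\tilde ph-ph|\le\mathrm{KL}(\tilde p\|p)/\eta+\eta\,ph^2,$$
and likewise for $\tilde q,q$. We use these bounds to replace $p,q$ by $\tilde p,\tilde q$ in (6), and then apply (5). ∎

**Lemma 5**
*Assume (b), (c), $\mathrm{diam}\,\Theta\le\sqrt\eta$ and $2/n\le\eta\le c$. For every $0<s\le J(1-C\eta)n$ and every $g$ there is an estimator $T$ such that, for all $P\in\mathcal P$,*
$$E_P\exp\Big\{c\eta^3n\big(\|T-\theta\|^2-(1+C\eta)R_s(g,\theta)\big)\Big\}\le e.\tag{7}$$
*In the finite-variance model (b3) is not needed.*

*Proof.* Consider the pairs $\omega=(P,Q)$, where $P\in\mathcal P$ and $Q$ is any law of the whole sample with $\mathrm{KL}(Q\|P^n)<\infty$. Fix a finitely supported prior on these pairs. Draw $(X_1,\dots,X_n)$ from $Q$, and put $\theta=\theta(P)$ and $X^j=(X_1,\dots,X_j)$. Let $Q_j$ be the conditional law of $X_{j+1}$ given $(\omega,X^j)$, and put $\ell_j=E\,\mathrm{KL}(Q_j\|P)$. By the chain rule,
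$$\Lambda:=\sum_{j=0}^{n-1}\ell_j=E\,\mathrm{KL}(Q\|P^n).$$
With $\bar R=ER_s(g,\theta)$, we shall prove
$$\mathcal E(X^n)\le(1+C\eta)\bar R+\frac{C(\Lambda+1)}{\eta^3n}.\tag{8}$$

*Step 1: one observation.* Put $\sigma=\eta^2n$. Given $\omega$, let $Y_y\sim N(y\theta,yI_d)$ and $U\sim N(\sigma\theta,\sigma I_d)$ be independent of each other and of the sample. For $W=(X^j,Y_y)$ put
$$M(j,y)=\mathcal E(W),\qquad F(j,y)=I(U;\theta\,|\,W),$$
where $I$ is mutual information. The identity of Guo et al. (2005) states that $\frac d{dy}I(\theta;Y_y)=\frac12\mathcal E(Y_y)$ for every prior with finite second moment. Applied conditionally on $W$, it gives
$$F(j,y)=\frac12\int_y^{y+\sigma}M(j,y')\,dy'.\tag{9}$$
The function $M$ is continuous in $y$ and nonincreasing in both arguments. Thus $\partial_yF=-V/2$, where
$$V(j,y)=M(j,y)-M(j,y+\sigma)=E\big\|E[\theta|W,U]-E[\theta|W]\big\|^2\le\eta.$$

Given $\theta$, the vector $U$ is independent of everything else. Therefore
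$$F(j,y)-F(j+1,y)=I(U;X_{j+1}|W)=E\,\mathrm{KL}(\tilde p\|\tilde q),$$
where $\tilde p=E[Q_j|W,U]$ and $\tilde q=E[Q_j|W]$. In particular $F$ is nonincreasing in $j$. Put $p=E[P|W,U]$ and $q=E[P|W]$. By joint convexity of relative entropy, $E\,\mathrm{KL}(\tilde p\|p)$ and $E\,\mathrm{KL}(\tilde q\|q)$ are at most $\ell_j$. With $a=J(1-C_3\eta)\ge J/2$, Lemma 4 gives
$$F(j,y)-F(j+1,y)\ge\frac a2V(j,y)-\frac{2\ell_j}\eta.\tag{10}$$

*Step 2: interpolation.* Let $N_t$ be a Poisson process of rate one. Put $n_1=\lceil(1-\eta)n\rceil$, $\tau=(1-2\eta)n$ and
$$H(t)=E\,F\big(\min(N_t,n_1),\,a(\tau-t)\big),\qquad0\le t\le\tau.$$
Differentiating and using (10),
$$H'(t)\le\frac2\eta\sum_{j<n_1}\Pr(N_t=j)\,\ell_j+\frac{a\eta}2\Pr(N_t\ge n_1).$$
We have $\int_0^\infty\Pr(N_t=j)\,dt=1$. Chebyshev's inequality gives $\int_0^\tau\Pr(N_t\ge n_1)\,dt\le\eta^{-2}$. Since $a\tau\ge s$, formula (9) gives $H(0)\le\sigma\bar R/2$. Hence
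$$F(n_1,0)\le H(\tau)\le\frac\sigma2\bar R+\frac{C(\Lambda+1)}\eta.\tag{11}$$

*Step 3: removal of $U$.* Sum (10) at $y=0$ over $n_1\le j<n$. There are at least $\eta n/2$ terms and $F\ge0$, so some such $j$ satisfies
$$V(j,0)\le\frac C{\eta n}\Big(F(n_1,0)+\frac\Lambda\eta\Big).$$
For this $j$, formula (9) gives $M(j,\sigma)\le2F(j,0)/\sigma\le2F(n_1,0)/\sigma$. Consequently
$$\mathcal E(X^n)\le M(j,\sigma)+V(j,0)\le(1+C\eta)\frac2\sigma F(n_1,0)+\frac{C\Lambda}{\eta^2n}.$$
Together with (11), this proves (8).

*Step 4: duality.* By (b3), any one product $P_0^n$ dominates all the laws $Q$. Lemma 1 gives an estimator $T$ with
$$E_Q\|T-\theta\|^2\le(1+C\eta)R_s(g,\theta)+\frac{C(\mathrm{KL}(Q\|P^n)+1)}{\eta^3n}$$
for all pairs $(P,Q)$. Projecting onto the closed convex hull of $\Theta$, we may take $T$ bounded. The Gibbs variational formula $\ln E_{P^n}e^f=\sup_Q\{E_Qf-\mathrm{KL}(Q\|P^n)\}$ now gives (7).

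The left-hand side of (7) is convex in $T$. The smoothing argument that ends the proof of Theorem 1 therefore removes (b3) in the finite-variance model, changing only the constants. ∎

**Proof of Theorem 2:** It suffices to treat small $\eta$, with $1\pm C\eta$ in place of $1\pm\eta$, and then to divide $\eta$ by a constant.

First consider $n'$ uncorrupted observations, where $(1-2\eta)n\le n'\le n$. Apply Lemma 3 to the first $\nu=\lceil\eta n\rceil$ of them, with $L=c_1\eta^2n$ and $x=e$. For small $c_1$, the estimate $\tilde\theta$ is within $\sqrt\eta/2$ of $\theta$ except with probability $e^{-4L}$. We take $c\le c_1/5$, so that $L\ge K\ge1$.

For each of the countably many values $a$ of $\tilde\theta$, apply Lemma 5 to the remaining observations and to the submodel $\|\theta(P)-a\|\le\sqrt\eta/2$. Let $T^0$ use the estimator that corresponds to the observed value of $\tilde\theta$. By independence and Markov's inequality, for $0\le z\le L$,
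$$P\Big(\|T^0-\theta\|^2>(1+C\eta)R_s(g,\theta)+\frac{C(2+z)}{\eta^3n}\Big)\le e^{-1-z}+e^{-4L}\le e^{-z}.\tag{12}$$
This settles the case $k=0$.

For $k\ge1$ put $l=\lceil1/\eta\rceil$. Form $l^2k$ blocks of equal size, discarding fewer than $l^2k\le\eta n$ observations. For each set $S$ of $lk$ blocks, let $T_S$ be $T^0$ computed from the other blocks. These contain at least $(1-2\eta)n$ observations. The number of sets $S$ is at most $(el)^{lk}\le e^{4k/\eta^2}$, and $z+4k/\eta^2\le L$. By (12), with probability at least $1-e^{-z}$ the uncorrupted sample $X$ satisfies
$$\max_S\|T_S(X)-\theta\|^2\le(1+C\eta)R_s(g,\theta)+\frac{C(1+k+z)}{\eta^5n}.\tag{13}$$

We combine the $T_S$ by a sampling argument of the kind used for dimension-free Helly theorems (Adiprasito et al., 2020). We claim that for any family of points $(T_S)$ there is a point $T$ such that
$$\|T-a\|^2\le\frac l{l-1}\max_{S\supset H}\|T_S-a\|^2\tag{14}$$
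for every $a\in R^d$ and every set $H$ of $k$ blocks.

To see this, take a finitely supported law of $(a,H)$ and $l$ independent draws $(a_i,H_i)$. Some $S$ contains all the $H_i$. With $\bar a$ the average of the $a_i$,
$$\sum_i\|a_i-\bar a\|^2\le\sum_i\|a_i-T_S\|^2\le\sum_i\max_{S'\supset H_i}\|a_i-T_{S'}\|^2.$$
Taking expectations gives
$$(l-1)E\|a-Ea\|^2\le l\,E\max_{S\supset H}\|T_S-a\|^2.$$
Lemma 1, applied to a one-point sample space, proves the claim.

The solutions of (14) form a nonempty compact convex set, whose graph as a function of $(T_S)$ is closed. The solution of least norm is thus a Borel function of $(T_S)$. Let $T_n(x)$ be this solution for the family $(T_S(x))$.

If $x$ differs from $X$ in at most $k$ places, choose $H$ to contain all the altered blocks. Then $T_S(x)=T_S(X)$ for every $S\supset H$. Inequality (14) with $a=\theta$, together with (13), proves the theorem. ∎

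**Proof of Theorem 3:** Define $\beta\in(0,1/2]$ by $K=n(2\beta^2+\beta^4)$. Then $2n\beta^2\le K\le9n\beta^2/4$ and $n\beta^6\to\infty$. Put
$$d=\lfloor e^K\rfloor,\qquad D=\frac{2\beta}{\sqrt{1-\beta^2}},\qquad\Theta=\{De_1,\dots,De_d\},$$
where the $e_j$ are the coordinate vectors. Under $P_j$, an observation has coordinates $(\xi_i+\beta)/\sqrt{1-\beta^2}$. The $\xi_i$ are independent signs, with mean $\beta$ for $i=j$ and mean $-\beta$ otherwise. Then $P_j$ has mean $De_j$ and covariance $I_d$. Let $P_0$ be the law under which all the signs have mean $-\beta$.

Under $P_j^n$, the log-likelihood ratio $L_j=\ln(dP_j^n/dP_0^n)$ has variance at most $Cn\beta^2$ and mean
$$n\beta\ln\frac{1+\beta}{1-\beta}\le n\Big(2\beta^2+\frac89\beta^4\Big)=K-\frac{n\beta^4}9.$$
Put $b=K-n\beta^4/18$. For any disjoint events $A_1,\dots,A_d$, Chebyshev's inequality gives
$$\frac1d\sum_jP_j^n(A_j)\le\frac{e^b}d+P_1^n(L_1>b)\le2e^{-n\beta^4/18}+\frac C{n\beta^6}\to0.$$
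Apply this to $A_j=\{\|T-De_j\|<D/\sqrt2\}$. Every estimator $T$ then has average risk at least $(1-o(1))D^2/2\ge(1-o(1))K/n$.

In the normal model put $s=n-K/9\ge n(1-\beta^2/4)$. Then
$$sD^2/2\ge n(1-\beta^2/4)(2\beta^2+2\beta^4)\ge K+n\beta^4/4,$$
so $D\sqrt s-\sqrt{2K}\ge c\sqrt n\,\beta^3\to\infty$. The maximum of $d$ standard normal variables exceeds $\sqrt{2K}+1$ with probability at most $e^{-\sqrt{2K}}$. Hence the rule $g$ that selects the largest coordinate is correct with probability tending to one. Its risk is $o(D^2)=o(K/n)$. ∎

**Proof of Corollary 1:** The lower bounds hold because $\mathcal P$ contains the normal laws. The upper bound for the Bayes risk follows by integrating Theorem 1 and taking the infimum over $g$. If $\Theta$ is star-shaped about the origin and $s\le n$, then $\sqrt{s/n}\,\Theta\subset\Theta$. Rescaling gives $M_s\le(n/s)M_n$, and Theorem 1 with $s=n-CK$ completes the proof. ∎

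The substitution of U-statistics for Hermite polynomials in Proposition 1 is related to unbiased expansions in functional estimation (Zhou et al., 2021) and to the channel comparisons of Kunisky (2021).

**Proof of Proposition 1:** Let $Y=\theta+Z/\sqrt s$. It suffices to show, for scalar $g$, that $ET=Eg(Y)$ and $ET^2\le Eg^2(Y)$. The map $g\mapsto T$ is linear. It sends $g_a(y)=\exp(\langle a,y\rangle-\|a\|^2/(2s))$ to $T_a=\prod_{i\le N}(1+\langle a,X_i\rangle/n)$. Both have mean $e^{\langle a,\theta\rangle}$. With $\Sigma=E_PXX^T$,
$$ET_aT_b=e^{\langle a+b,\theta\rangle+a^T\Sigma b/n},\qquad Eg_a(Y)g_b(Y)=e^{\langle a+b,\theta\rangle+\langle a,b\rangle/s}.$$
Since $\Sigma/n\preceq I_d/s$, the second kernel minus the first is positive semidefinite, by the Schur product theorem. Both assertions therefore hold on the linear span of the $g_a$.

This span is dense in $L^2$ of the measure $N(0,I_d/s)+N(\theta,I_d/s)$. Along an approximating sequence every derivative $\nabla^jG(0)$ converges, so the corresponding statistics converge pointwise to $T$. By the inequality just proved they are also Cauchy in $L^2$. Both assertions pass to the limit. ∎

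## References

[1] Adiprasito, K., Bárány, I., Mustafa, N.H. & Terpai, T., *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom., 64 (2020), 233–258.

[2] Bartl, D. & Mendelson, S., *Uniform mean estimation via generic chaining*, arXiv:2502.15116, 2025.

[3] Birgé, L., *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Ann. Inst. H. Poincaré Probab. Statist., 42 (2006), 273–325.

[4] Catoni, O., *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist., 48 (2012), 1148–1185.

[5] Chen, S., Ding, J., Majid, M. & McKelvie, W., *Computation-utility-privacy tradeoffs in Bayesian estimation*, arXiv:2603.18254, 2026.

[6] Donoho, D.L., Johnstone, I.M., Hoch, J.C. & Stern, A.S., *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. B, 54 (1992), 41–81.

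[7] Guo, D., Shamai, S. & Verdú, S., *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005), 1261–1282.

[8] Hodges, J.L. & Lehmann, E.L., *Deficiency*, Ann. Math. Statist., 41 (1970), 783–801.

[9] Huber, P.J., *Robust estimation of a location parameter*, Ann. Math. Statist., 35 (1964), 73–101.

[10] Kamil, A.A., *Robustification process on Bayes estimators*, School of Mathematical Sciences, Universiti Sains Malaysia.

[11] Korada, S.B. & Montanari, A., *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inform. Theory, 57 (2011), 2440–2450.

[12] Körner, J. & Marton, K., *Comparison of two noisy channels*, In: Topics in Information Theory, North-Holland, Amsterdam, 1977, 411–423.

[13] Kunisky, D., *Hypothesis testing with low-degree polynomials in the Morris class of exponential families*, In: Conference on Learning Theory, 2021.

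[14] Le Cam, L., *Convergence of estimates under dimensionality restrictions*, Ann. Statist., 1 (1973), 38–53.

[15] Lee, J.C.H. & Valiant, P., *Optimal sub-Gaussian mean estimation in very high dimensions*, In: Innovations in Theoretical Computer Science, 2022.

[16] Lugosi, G. & Mendelson, S., *Robust multivariate mean estimation: the optimality of trimmed mean*, Ann. Statist., 49 (2021), 393–410.

[17] Marusic, J., Avella Medina, M. & Rush, C., *A theoretical framework for M-posteriors: frequentist guarantees and robustness properties*, arXiv:2510.01358, 2025.

[18] Peng, T., Prasadan, A. & Neykov, M., *Robust mean estimation under star-shaped constraints with heavy-tailed noise*, arXiv:2604.05063, 2026.

[19] Polyanskiy, Y. & Wu, Y., *Strong data-processing inequalities for channels and Bayesian networks*, In: Convexity and Concentration, Springer, New York, 2017, 211–249.

[20] Prasadan, A. & Neykov, M., *Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints*, arXiv:2412.03832, 2024.

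[21] Zhou, F., Li, P. & Zhang, C.-H., *High-order statistical functional expansion and its application to some nonsmooth problems*, preprint, 2021.
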